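\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dto}{\xrightarrow{d}}

\title{Recursive weighted least squares estimator of multivariate
observation-driven models of increasing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Two-stage weighted least squares estimation of the conditional mean of a
$d$-variate time series is extended to the case where $d$ grows with the sample
size $T$. The weights are computed from past observations only. The resulting
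estimator, once studentized, is asymptotically normal under a misspecified
conditional covariance and without stationarity. With a parametric working
covariance the fixed-dimension limit theory holds at any growth rate of $d$.
With an unrestricted working correlation matrix, efficiency is retained whenever
$d=o(T)$. If $d/T\to c\in(0,1)$, the efficiency relative to known weights can be
brought arbitrarily close to $1-c+c\log c$. A matching lower bound shows that no
procedure with the same robustness can guarantee more. The conditions are
verified for a network duration model.
\end{abstract}

\section{Introduction}

Vectors of counts, durations and volumes are commonly described by
observation-driven models for their conditional mean. The joint conditional
distribution is seldom tractable, so estimation usually relies on marginal
quasi-likelihoods \citep{GMT84}. These give consistent estimates but ignore
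cross-sectional correlation. \citet{AF23} improved on quasi-likelihood in the
univariate case by two-stage weighted least squares. \citet{A23} introduced the
multivariate version, the two-stage MWLSE. Theorem~2 of that paper proves
asymptotic normality for any working covariance, and efficiency when the working
covariance is correct. The dimension $d$ is fixed there.

In network and panel data $d$ is often comparable with $T$. \citet{AFo24} study
quasi-likelihood for count network autoregressions of diverging dimension and
suggest a second step based on estimating equations. For linear network
autoregressions, \citet{CFZ20} and \citet{YSM21} obtain weighted estimators by
imposing a structure, such as a factor model, on the error covariance. For
independent clusters, \citet{XY03} let the cluster size grow, and \citet{CL06}
also let the working correlation model grow. These works do not determine what an
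unrestricted correlation matrix costs in a dynamic model when inference may rely
on the conditional mean alone. In fixed dimension the variance function can be
estimated nonparametrically at no cost \citep{R87,W96}. That separate question is
not pursued here.

A recursive MWLSE is proposed, and Theorem~2 of \citet{A23} is extended in three
ways. First, the studentized estimator is asymptotically normal in growing
dimension with a misspecified covariance, and neither stationarity nor ergodicity
is used. Second, its limiting covariance is found. The original formulas hold for
parametric weights at any growth rate of $d$. The efficient limit holds for an
unrestricted correlation matrix if $d=o(T)$, even when its largest eigenvalue is
of order $d$. If $d/T\to c\in(0,1)$, the efficiency is arbitrarily close to
\begin{equation}\label{psi}
\psi(c)=1-c+c\log c .
\end{equation}
Third, both the threshold $d=o(T)$ and the constant \eqref{psi} are shown to be
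sharp among procedures that remain valid under misspecification.

Several ingredients come from earlier work. Predictable estimated weights appear
in \citet{W96} and \citet{BDS10}. The loss factor $1-d/n$ for a covariance matrix
estimated from $n$ Gaussian vectors goes back to \citet{RMB74}. \citet{MS23} show
that, with many regressors, full-sample estimation is biased by feedback. The
studentization combines stopping at a fixed information level \citep{LS83} with
the completion of a martingale by independent noise \citep{B82}; see \citet{H21}
for a related aim. The eigenvalue bound adapts the barrier method of
\citet{BSS12}, \citet{SV13} and \citet{Y14a}. The spectral limit uses Lindeberg
replacement, as do \citet{MPP13} and \citet{Y14b}. The lower bound uses the
sequential factorization of a Bayesian mixture \citep{D84}.

Section~\ref{S2} describes the difficulty caused by a growing dimension.
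Section~\ref{S3} defines the estimator and states the limit theory and the
efficiency bounds. Section~\ref{S4} treats a non-negative model under low-level
conditions, and Section~\ref{S5} discusses what remains open. Proofs are collected
in the Appendix.

\section{Inefficiency of estimated weights}\label{S2}

For each $T$, let $Y_t\in\R^d$, $d=d_T$, be a process with natural filtration
$\F_t$, and write $\E_{t}$ for $\E(\cdot\mid\F_t)$. Suppose that
\[
\E_{t-1}Y_t=\lambda_t(\theta_0),\qquad \theta_0\in\Theta\subseteq\R^m ,
\]
where $\Theta$ is convex and $m$ is fixed. The law of the process, including
$\theta_0$, may change with $T$. Put $e_t=Y_t-\lambda_t(\theta_0)$,
$V_t=\E_{t-1}e_te_t'$ and $X_t=\partial\lambda_t(\theta_0)/\partial\theta'$. A
working covariance is given in factored form,
$V_t^*(\tau)=R_t(\tau)R_t(\tau)'$, and $R_t=R_t(\tau_0)$ is invertible. As in
\citet{A23}, $\lambda_t(\cdot)$ and $R_t(\cdot)$ are known functions of the past
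and are treated as computable.

The two-stage MWLSE uses the weights $V_t^*(\hat\tau)^{-1}$, with $\hat\tau$
estimated from the whole sample. For fixed $d$ its limiting covariance is
\begin{equation}\label{HG}
\Sigma=H^{-1}GH^{-1},\qquad H=\E[X_t'W_tX_t],\qquad G=\E[X_t'W_tV_tW_tX_t],
\end{equation}
with $W_t=(R_tR_t')^{-1}$. If $W_t=V_t^{-1}$, then $H=G$ and $\Sigma=G^{-1}$ is
the efficient covariance.

A parametric correlation structure is hard to justify for large $d$. A weaker
requirement is
\begin{equation}\label{ccc}
V_t=R_tPR_t'\quad\text{for some unknown non-random }P>0 .
\end{equation}
For diagonal $R_t$ this is a constant conditional correlation model with no
restriction on the correlations. Estimating $P$ raises two problems. (i) The
sample covariance matrix of the residuals is inconsistent in spectral norm when
$d/T\not\to0$. (ii) Full-sample weights depend on the errors that they multiply.
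The score is then not a martingale, and it was the martingale property that gave
protection against misspecification. The estimator below removes (ii) and makes
the effect of (i) as small as possible in the worst case.

\section{Recursive Multivariate Weighted Least Squares Estimators}\label{S3}

Let $\hat\theta_1\in\Theta$ and $\hat\tau$ be first-stage estimators computed from
the first $n_0$ observations. Write $\hat R_t=R_t(\hat\tau)$,
$\hat e_t=Y_t-\lambda_t(\hat\theta_1)$ and
$\hat X_t=\partial\lambda_t(\hat\theta_1)/\partial\theta'$. Set
$b=\lceil\sqrt T\rceil$ and $n_k=n_0+kb$, and divide the remaining dates into
blocks $\B_k=\{t\le T:n_k<t\le n_{k+1}\}$. For $t\in\B_k$ the \emph{parametric
weights} are $\hat W_t=(\hat R_t\hat R_t')^{-1}$, with $w_t=1$. The
\emph{unstructured weights} are
\[
\hat W_t=w_t^2(\hat R_t\hat P_k\hat R_t')^{-1},\qquad w_t=1-\frac d{n_k},\qquad
\hat P_k=\frac1{n_k}\sum_{s\le n_k}\hat R_s^{-1}\hat e_s(\hat R_s^{-1}\hat e_s)'.
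\]
A weight is set to zero if an inverse fails to exist. The factor $w_t^2$
discounts the blocks in which $P$ is poorly estimated. With
$\xi_t=\hat X_t'\hat W_t\hat e_t$ and $h_t=\hat X_t'\hat W_t\hat X_t$, one
Gauss--Newton step on the weighted least squares criterion gives
\[
\tilde\theta=\hat\theta_1+\Big(\sum_{t>n_0}h_t\Big)^{-1}\sum_{t>n_0}\xi_t .
\]

Without stationarity the variance of the score need not settle down. It is
therefore fixed in advance, at a target computed from the block $\B_0$. Let
\[
\Gamma=I_m+\frac{\sum_{t>n_1}w_t}{\sum_{t\in\B_0}w_t}\sum_{t\in\B_0}\xi_t\xi_t',
\qquad \iota_t=1\{\tr(\Gamma^{-1}h_t)\le T^{-1/2}\},\qquad
Q_n=\sum_{n_1<t\le n}\iota_t\xi_t\xi_t'.
\]
Let $\sigma$ be the first $n$ for which $Q_n\le\Gamma$ fails, and $\sigma=T$ if
there is none. Draw $\zeta\sim N(0,I_m)$ independently of the data, and put
\[
\hat s=\sum_{n_1<t\le\sigma}\iota_t\xi_t+(\Gamma-Q_{\sigma-1})^{1/2}\zeta,\qquad
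\hat H=\sum_{n_1<t\le\sigma}\iota_th_t .
\]
The recursive MWLSE and its studentized score are
\[
\hat\theta=\hat\theta_1+\hat H^{-1}\hat s,\qquad
U(\theta)=\Gamma^{-1/2}\{\hat s-\hat H(\theta-\hat\theta_1)\}.
\]
When $\hat H$ is invertible, $U(\theta)=\Gamma^{-1/2}\hat H(\hat\theta-\theta)$.
Under the conditions of Theorem~\ref{T2} below, the truncation, the stopping and
the added noise have no first-order effect.

\subsection{Asymptotic results for recursive MWLSEs}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and
$\|\cdot\|_F$ is the Frobenius norm. The constants $K\ge1$ and $p\in(1,2]$ do not
depend on $T$.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item There is a non-random matrix $P\ge I/K$ with $\tr P\le Kd$ such that
$z_t=P^{-1/2}R_t^{-1}e_t$ satisfies, a.s. for all $t\le T$ and all unit vectors $a$,
\[
\E_{t-1}(a'z_t)^2\ge1/K,\qquad \E_{t-1}|a'z_t|^{2p}\le K .
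\]
\item $\lambda_t(\cdot)$ is twice continuously differentiable. Let
$\delta=\|\hat\theta_1-\theta_0\|$ and
$\rho=\max_{t\le T}\|\hat R_t^{-1}R_t-I\|$. Let $L$ be the maximum of
$d^{-1/2}\|R_t^{-1}\partial\lambda_t(\theta)\|$ over $t\le T$, over all first and
second partial derivatives $\partial$, and over $\theta$ on the segment joining
$\theta_0$ and $\hat\theta_1$. Then
\[
\rho=o_p(1),\qquad L^2d\,\delta^2(1+T\delta^2)=o_p(1).
\]
\end{enumerate}
Put $\Xi_t=\E_{t-1}z_tz_t'$. Under A1 this matrix may vary arbitrarily between
$I/K$ and $KI$, and \eqref{ccc} is the case $\Xi_t=I$. For fixed $d$ and
$L=O_p(1)$, A2 asks only for consistent weights and $\delta=o_p(T^{-1/4})$. Each
choice of weights has one further condition.

\begin{enumerate}[leftmargin=3em]
\item[\textbf{A3}] (Parametric weights.) A1 holds with $P=I$, and
$n_0/T\to s_0<1$.
\item[\textbf{A3*}] (Unstructured weights.) $d/T\to c$ and $n_0/T\to s_0<1$, where
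$s_0>c$ if $c>0$, and $d/n_0\to0$ if $c=0$. Moreover $d\rho^2=o_p(1)$, and there
are constants $\kappa_T=o(T)$ such that, a.s. for all $t\le T$ and all
$0\le A\le I$,
\begin{equation}\label{qf}
\E_{t-1}|z_t'Az_t-\tr(A\Xi_t)|\le\kappa_T .
\end{equation}
\end{enumerate}
A3 places no restriction on $d$. Condition \eqref{qf} follows from A1 when
$d=o(T)$, since one may take $\kappa_T=2Kd$.

\begin{theorem}\label{T1}
Assume A1, A2 and either A3 or A3*, according to the weights used. Then
\[
U(\theta_0)\dto N(0,I_m).
\]
In particular, $\{\theta:\|U(\theta)\|^2\le\chi^2_{m,1-\alpha}\}$ has asymptotic
coverage $1-\alpha$.
\end{theorem}

The theorem holds along arbitrary sequences of laws. It is therefore uniform over
any class in which the assumptions hold uniformly.

To identify the limiting covariance, define $H$, $G$ and $\Sigma$ by \eqref{HG}
with $W_t=(R_tPR_t')^{-1}$. These matrices may depend on $T$, and their
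eigenvalues may have different orders. Let $x_t=P^{-1/2}R_t^{-1}X_tH^{-1/2}$. For
a non-random matrix $A$ put $\Omega(A)=\E[x_1'Ax_1]$. For random $A$, $\Omega(A)$
denotes this linear map evaluated at $A$.

\begin{enumerate}[label=\textbf{B\arabic*}]
\item For each $T$ the process is strictly stationary, $H$ is finite and
$H\ge I/K$. The variables $\|x_1\|^2$ are uniformly integrable in $T$.
\item With the supremum taken over $\F_0$-measurable symmetric $A$ with
$\|A\|\le1$,
\[
\sup_A\E\Big\|\frac1b\sum_{t=1}^bx_t'Ax_t-\Omega(A)\Big\|\to0,\qquad
\E\Big\|\frac1b\sum_{t=1}^bx_t'\Xi_tx_t-\E[x_1'\Xi_1x_1]\Big\|\to0 .
\]
\end{enumerate}
For a fixed stationary ergodic model with finite $H>0$, B1 and B2 follow from the
ergodic theorem.

\begin{theorem}\label{T2}
Assume A1, A2, B1 and B2.
\begin{enumerate}[label=(\roman*)]
\item For the parametric weights, under A3 and at any growth rate of $d$,
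\[
\sqrt{T(1-s_0)}\;\Sigma^{-1/2}(\hat\theta-\theta_0)\dto N(0,I_m).
\]
If $V_t=R_tR_t'$, then $\Sigma=G^{-1}$.
\item For the unstructured weights, under A3* and $\Xi_t=I$, one has
$G=\E[X_t'V_t^{-1}X_t]$ and
\[
\sqrt{T\psi(c,s_0)}\;G^{1/2}(\hat\theta-\theta_0)\dto N(0,I_m),\qquad
\psi(c,s_0)=\int_{s_0}^1\Big(1-\frac cs\Big)ds .
\]
\end{enumerate}
In both cases $\tilde\theta$ has the same limit, and $\hat H^{-1}\Gamma\hat H^{-1}$
estimates the covariance matrix with relative error $o_p(1)$.
\end{theorem}

For fixed $d$ and $s_0=0$, part (i) gives the two limit distributions in Theorem~2
of \citet{A23}. Part (ii) needs the working covariance to be correct only up to an
arbitrary matrix $P$. A convenient first-stage sample size is
\begin{equation}\label{n0}
n_0=\lceil d+\epsilon\,d^{1/3}T^{2/3}\rceil ,
\end{equation}
with $\epsilon>0$ such that $s_0=c+\epsilon c^{1/3}<1$. Since
$\psi(c)=\int_c^1(1-c/s)\,ds$, the next statement is immediate.

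\begin{corollary}
In Theorem~\ref{T2}(ii), take $n_0$ as in \eqref{n0}. If $d=o(T)$, then
$\sqrt T\,G^{1/2}(\hat\theta-\theta_0)\dto N(0,I_m)$. If $0<c<1$, the efficiency
relative to the estimator that knows $V_t$ is at least $\psi(c)-\epsilon$.
\end{corollary}

\subsection{Efficiency bounds}

It is now shown that the loss in Theorem~\ref{T2}(ii) cannot be avoided. Let
$m=1$, $R_t=I$, $d/T\to c\in(0,\infty)$ and
\[
\lambda_t(\theta)=\mu_t+\theta X_t ,
\]
where $\mu_t$ and $X_t$ are known functions of $Y_1,\dots,Y_{t-1}$. Let
$\mathcal P_T(K)$ be the class of laws with this conditional mean, for some
$|\theta_0|\le K/\sqrt{dT}$, that satisfy A1 with $P=I$ and $p=2$, and \eqref{qf}
with $\kappa_T=K\sqrt d$. Let $\mathcal N_T(K)$ be the class of laws with
$\theta_0=0$ and iid $N(0,P)$ errors, where $I/K\le P\le KI$. For such a law put
$G=T^{-1}\sum_t\E[X_t'P^{-1}X_t]$.

Let $q_\alpha$ be the $1-\alpha/2$ standard normal quantile. A possibly randomized
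interval $\mathcal C_T$ is called \emph{honest} if, for every $K$,
\[
\liminf_{T\to\infty}\ \inf_{\mathcal P_T(K)}\Pr(\theta_0\in\mathcal C_T)\ge1-\alpha .
\]
It \emph{has efficiency} $\mathcal E>0$ if, for every $K$ and $\epsilon>0$, its
length satisfies
\[
\inf_{\mathcal N_T(K)}\Pr\Big(|\mathcal C_T|\le
\frac{2q_\alpha+\epsilon}{\sqrt{\mathcal E\,TG}}\Big)\to1 .
\]

\begin{theorem}\label{T3}
Let $\mathcal C_T$ be honest and have efficiency $\mathcal E$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that for each $K$, uniformly over $\mathcal N_T(K)$, the ratio $G/d$
is bounded away from zero and infinity, and
$T^{-1}\sum_{t\le sT}X_t'P^{-1}X_t=sG+o_p(d)$ for each $s\in[0,1]$. Then
\[
\mathcal E\le1-c\log(1+1/c)<1 .
\]
\item Suppose that $X_t=1_d$, the vector of ones. Then $c<1$ and
$\mathcal E\le\psi(c)$. Conversely, for $0<c<s_0<1$, the interval of
Theorem~\ref{T1} with unstructured weights and a least squares first stage is
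honest and has efficiency $\psi(c,s_0)$. This tends to $\psi(c)$ as
$s_0\downarrow c$.
\end{enumerate}
\end{theorem}

By (a), full efficiency is impossible at any $c>0$ in every such linear model.
By (b), $\psi(c)$ is the best constant that can be guaranteed for all mean
specifications. The two bounds differ by less than $c$, and both equal
$1-c\log(1/c)+O(c)$ as $c\to0$. The loss is already substantial for small $c$:
$\psi(0.01)\approx0.94$ and $\psi(0.1)\approx0.67$.

Theorem~\ref{T3} also shows that problem (ii) of Section~\ref{S2} is real. For
$X_t=1_d$, weighting by the inverse of the full-sample covariance matrix amounts to
regressing the cross-sectional mean of $Y_t-\mu_t$ on an intercept and $d-1$
contrasts. Under Gaussian errors, the usual $t$-interval for this intercept has
efficiency $1-c$. Since $1-c>\psi(c)$, that interval is not honest.

\section{Conditional mean modeling example}\label{S4}

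Consider a network version of the multivariate duration model,
\begin{equation}\label{acd}
Y_t=\lambda_t(\theta_0)\odot Z_t,\qquad
\lambda_t(\theta)=\vartheta_11_d+\vartheta_2Y_{t-1}+\vartheta_3MY_{t-1}.
\end{equation}
Here $\theta=(\vartheta_1,\vartheta_2,\vartheta_3)'$, $\odot$ is the entrywise
product, and $M$ is a known non-negative matrix with unit row sums. Take
$R_t(\theta)=\diag\lambda_t(\theta)$ and $\hat\tau=\hat\theta_1$, where
$\hat\theta_1$ is the weighted least squares estimator over $\R^3$ with weights
$\diag(X_t1_3)^{-2}$.

\begin{enumerate}[label=\textbf{C\arabic*}]
\item $\theta_0\in[1/K,K]^3$, and its last two entries have sum at most $1-1/K$.
The innovations are $Z_t=F\upsilon_t$, where $F$ is an unknown non-negative matrix
with unit row sums and $P=FF'\ge I/K$. The $\upsilon_t$ are iid. Their coordinates
are independent and non-negative, with unit mean, unit variance and fourth moment
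at most $K$.
\item $\tr\operatorname{Var}(P^{-1/2}R_t^{-1}X_tv)\ge d\|v\|^2/K$ for every $v$
orthogonal to $\theta_0$.
\end{enumerate}

\begin{proposition}\label{P1}
Under C1, model \eqref{acd} has a stationary solution. Assume also C2,
$d/T\to c<1$ and $\|P\|=o(T)$, and take $n_0$ as in \eqref{n0}. Then
Theorems~\ref{T1} and~\ref{T2}(ii) apply to this solution.
\end{proposition}

If $d=o(T)$, the condition on $\|P\|$ is automatic, so common factors are allowed.
C2 is a rank condition. The Appendix verifies it for large $d$ on a ring network
with equicorrelated innovations.

\section{Conclusions}\label{S5}

With weights estimated from the past, multivariate weighted least squares remains
valid in growing dimension. An unrestricted correlation matrix is free of cost when
$d=o(T)$. When $d/T\to c\in(0,1)$, the best worst-case efficiency of a robust
procedure is $1-c+c\log c$.

The results have limits. The estimator is a modification of that of \citet{A23},
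the uniform bounds in A1 are not implied by the assumptions of that paper, and
almost sure convergence is not addressed. For $c>0$, A2 requires a first stage
converging faster than $T^{-1/2}$, which in general excludes factors of strength
$\|P\|\asymp d$. The alternatives in the proof of Theorem~\ref{T3} are
non-stationary, so that theorem concerns procedures with the robustness of
Theorem~\ref{T1}. Finally, $\psi(c)$ is a worst case. The exact bound for a given
mean specification, or under prior restrictions on $P$, is not determined here.

\appendix
\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A.1\quad Preliminary results}

The letter $C$ denotes constants that do not depend on $T$, and ``w.h.p.'' means
with probability tending to one. The following standard facts are used.

\begin{enumerate}[label=(F\arabic*)]
\item For martingale differences $D_t$ and $1<p\le2$,
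$\E\max_n|\sum_{t\le n}D_t|^p\le C\sum_t\E|D_t|^p$ (\citealp{vBE65}, with Doob's
inequality).
\item A sum of non-negative adapted variables is $o_p(a_T)$ if the sum of their
conditional means is. A martingale whose predictable variation is $o_p(a_T)$ is
$o_p(\sqrt{a_T})$ \citep{L77}.
\item A martingale array whose conditional variance tends in probability to $I$,
and which satisfies Lyapunov's condition, converges to $N(0,I)$
\citep[Cor.~3.1 and the remarks following it]{HH80}.
\item For $n$ iid $N(0,I_d)$ vectors with $d/n\to y$, the spectral distribution of
the sample second moment matrix tends to the Marchenko--Pastur law $\nu_y$, where
$\nu_0$ is the unit mass at $1$. For $y<1$ the extreme eigenvalues tend to the
endpoints $(1\pm\sqrt y)^2$ of its support, and $\int x^{-1}d\nu_y=(1-y)^{-1}$,
$\int x^{-2}d\nu_y=(1-y)^{-3}$. For $y\ge1$ these integrals are infinite
\citep{BS10}.
\end{enumerate}

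Put $N_t=P^{-1/2}R_t^{-1}$, $S_n=\sum_{s\le n}z_sz_s'$ and
\[
\hat A_t=(N_t')^{-1}\hat W_tN_t^{-1},\quad
\Delta_t=N_t\{\lambda_t(\hat\theta_1)-\lambda_t(\theta_0)\},\quad
r_t=-\Delta_t-N_t\hat X_t(\theta_0-\hat\theta_1).
\]
These three quantities are $\F_{t-1}$-measurable for $t>n_0$, and
\begin{equation}\label{dec}
\xi_t=\hat X_t'N_t'\hat A_t(z_t-\Delta_t),\qquad
\xi_t-h_t(\theta_0-\hat\theta_1)=\hat X_t'N_t'\hat A_t(z_t+r_t).
\end{equation}
By Taylor's theorem, $\|\Delta_t\|+\|N_t(\hat X_t-X_t)\|\le CL\sqrt d\,\delta$ and
$\|r_t\|\le CL\sqrt d\,\delta^2$. Thus A2 gives
\begin{equation}\label{fs}
\max_t\|\Delta_t\|+\max_t\|N_t(\hat X_t-X_t)\|+\sum_t\|r_t\|^2=o_p(1).
\end{equation}
For a predictable matrix $A\ge0$, diagonalization, A1 and Jensen's inequality give
\begin{equation}\label{mom}
K^{-1}\tr A\le\E_{t-1}z_t'Az_t\le K\tr A,\qquad
\E_{t-1}(z_t'Az_t)^p\le K(\tr A)^p .
\end{equation}

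\begin{lemma}\label{L1}
Under A1 and A3* there is $\eta>0$ such that, w.h.p., $S_n\ge\eta nI$ for all
$n_0\le n\le T$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Suppose that $S_{s-1}>\ell I$ and
$\tr(S_{s-1}-\ell I)^{-1}\le\phi$. Let $0<\varepsilon\le1/(2\phi)$ and
$B=\{S_{s-1}-(\ell+\varepsilon)I\}^{-1}$. Then $0<B\le2(S_{s-1}-\ell I)^{-1}$, so
$\tr B\le2\phi$. The resolvent identity gives
$\tr B\le\phi+\varepsilon\tr B^2$. By the Sherman--Morrison formula,
$\tr\{S_s-(\ell+\varepsilon)I\}^{-1}\le\phi$ whenever
\begin{equation}\label{move}
z_s'B^2z_s/\tr B^2\ge\varepsilon(1+z_s'Bz_s).
\end{equation}
Let $2\pi_0=(2K^2)^{-p/(p-1)}$. By \eqref{mom} and H\"older's inequality, the left
side of \eqref{move} exceeds $1/(2K)$ with conditional probability at least
$2\pi_0$. By Markov's inequality, $z_s'Bz_s>2K\phi/\pi_0$ has conditional
probability at most $\pi_0$. Hence, for $\varepsilon=\pi_0/\{8K^2(1+\phi)\}$,
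\eqref{move} has conditional probability at least $\pi_0$.

Raise $\ell$ by $\varepsilon$ when \eqref{move} holds, and leave it unchanged
otherwise. Both initial conditions then persist. Let $n'$, $\omega>0$ and $\phi$ be
non-random, with $n_0-n'\to\infty$, and start from $\ell=-\omega$ at date $n'$. By
Azuma's inequality and a union bound, w.h.p. at least $\pi_0(n-n')/2$ moves occur
up to date $n$, for every $n\ge n_0$. So, on the event
$\tr(S_{n'}+\omega I)^{-1}\le\phi$, w.h.p.
\begin{equation}\label{bar}
\lambda_{\min}(S_n)\ge-\omega+\frac{c_1(n-n')}{1+\phi}\quad\text{for all }n\ge n_0,
\qquad c_1=\frac{\pi_0^2}{16K^2}.
\end{equation}
If $c=0$, take $n'=0$, $\omega=d$ and $\phi=1$. The lemma follows because
$d/n_0\to0$.

\emph{Step 2.} Let $c>0$ and $n'=\lfloor(d+n_0)/2\rfloor$. Fix $\gamma>0$ so that
$c_1(n_0-n')/(2\gamma)\ge2d$ for large $T$. For a constant
$\eta_1\in(0,\gamma]$, put $\omega=\eta_1d$, $\phi=\gamma/\eta_1$ and
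$B_s=(S_{s-1}+\omega I)^{-1}$. By \eqref{qf},
$\sum_{s\le n'}|z_s'B_sz_s-\tr B_s\Xi_s|=o_p(T)$, and $\tr S_{n'}\le2Kn'd$ w.h.p.

If $\tr(S_{n'}+\omega I)^{-1}>\phi$, then $\tr B_s\Xi_s>\phi/K$ for all $s\le n'$.
In that case the determinant lemma and the concavity of the logarithm give, w.h.p.,
\begin{align*}
n'\log\Big(1+\frac\gamma{K\eta_1}\Big)-o_p(T)&\le\sum_{s\le n'}\log(1+z_s'B_sz_s)\\
&=\log\det\Big(I+\frac{S_{n'}}\omega\Big)\le d\log\Big(1+\frac{2Kn'}{\eta_1d}\Big).
\end{align*}
Since $\lim n'/d>1$, this is impossible w.h.p. once $\eta_1$ is small enough.
Therefore \eqref{bar} applies. As $1+\phi\le2\gamma/\eta_1$, it gives
$S_n\ge S_{n_0}\ge\eta_1dI$ for $n\ge n_0$. This suffices because $d\asymp T$.
\end{proof}

Decrease $\eta$ so that $\eta<(1-\sqrt{d/n_0})^2$ for large $T$, and let
$f_\eta(x)=1/\max(x,\eta)$. For $t\in\B_k$ define
$A_t=w_t^2f_\eta(S_{n_k}/n_k)$ for the unstructured weights, and $A_t=I$ for the
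parametric weights. Then $A_t$ is $\F_{n_k}$-measurable and $\|A_t\|\le C$.

\begin{lemma}\label{L2}
Under the conditions of Theorem~\ref{T1}, $\max_{t>n_0}\|\hat A_t-A_t\|=o_p(1)$.
\end{lemma}

\begin{proof}
Let $D_t=P^{-1/2}(\hat R_t^{-1}R_t-I)P^{1/2}$. For the parametric weights,
$\hat A_t=(I+D_t)'(I+D_t)$ and $\|D_t\|\le\rho$, which proves the claim.

For the unstructured weights, $\max_t\|D_t\|\le K\sqrt d\,\rho=o_p(1)$. Put
$\hat z_s=P^{-1/2}\hat R_s^{-1}\hat e_s$ and
$\hat S_n=\sum_{s\le n}\hat z_s\hat z_s'$. Then, for $t\in\B_k$,
\[
\hat A_t=w_t^2(I+D_t)'(\hat S_{n_k}/n_k)^{-1}(I+D_t),\qquad
\hat z_s-z_s=D_sz_s-(I+D_s)\Delta_s ,
\]
and $\|D_sz_s\|^2\le K\rho^2z_s'Pz_s$. By \eqref{mom}, and (F1) applied on dyadic
ranges of $n$, $\max_{n\ge n_0}n^{-1}\sum_{s\le n}z_s'Pz_s=O_p(d)$. With \eqref{fs}
this yields
\[
\varepsilon_T^2:=\max_{n\ge n_0}\frac1n\sum_{s\le n}\|\hat z_s-z_s\|^2=o_p(1).
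\]
On the event of Lemma~\ref{L1}, for every unit vector $a$ and $n\ge n_0$,
\[
|(a'\hat S_na)^{1/2}-(a'S_na)^{1/2}|\le\varepsilon_T\sqrt n
\le\varepsilon_T\eta^{-1/2}(a'S_na)^{1/2}.
\]
Hence $(1-o_p(1))S_n\le\hat S_n\le(1+o_p(1))S_n$ uniformly in $n$. On the same
event $f_\eta(S_n/n)=(S_n/n)^{-1}$, and the claim follows by inversion.
\end{proof}

\begin{lemma}\label{L3}
Assume A1, A3* and $\Xi_t=I$. For every continuous $f$ on $[0,\infty)$ that
vanishes at infinity,
\[
\sup_{\|a\|=1}\ \max_{n_0\le n\le T}
\E\Big|a'f(S_n/n)a-\int f\,d\nu_{d/n}\Big|\to0 .
\]
\end{lemma}

\begin{proof}
A finite signed measure on $[0,\infty)$ is determined by its Stieltjes transform.
So the functions $1/(x+\omega)$, $\omega>0$, span a uniformly dense subspace, and
it suffices to treat one of them. Let $g_s$ be iid $N(0,I_d)$, independent of the
data, and let $\E_g$ denote expectation over these vectors only. Define
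\[
F_j=\E_g\,a'f\Big(\frac1n S_j+\frac1n\sum_{j<s\le n}g_sg_s'\Big)a,\qquad
B=f\Big(\frac1nS_{j-1}+\frac1n\sum_{j<s\le n}g_sg_s'\Big).
\]
Then $\|B\|\le1/\omega$, and the Sherman--Morrison formula gives
\[
n(F_j-F_{j-1})=\E_g\{\chi(g_j)-\chi(z_j)\},\qquad
\chi(x)=\frac{(a'Bx)^2}{1+x'Bx/n}.
\]
In particular, $n(F_j-F_{j-1})$ has bounded $p$-th moment.

Condition on $\F_{j-1}$ and $(g_s)_{s>j}$, which fixes $B$. For both $x=z_j$ and
$x=g_j$, the variable $(a'Bx)^2$ has mean $a'B^2a$. Replacing $x'Bx$ by $\tr B$
changes $\chi(x)$ by at most $(a'Bx)^2\min(1,|x'Bx-\tr B|/n)$. By H\"older's
inequality this has mean at most $C(\kappa_T'/n_0)^{1-1/p}$, where
$\kappa_T'=\min(\kappa_T,2d)+\sqrt{2d}$. By A3*, $\kappa_T'=o(n_0)$. Thus
$n\E_{j-1}(F_j-F_{j-1})=o(1)$ uniformly, and (F1) gives
$\E|F_n-F_0|\le o(1)+Cn^{1/p-1}$.

Finally, $F_n=a'f(S_n/n)a$. By rotation invariance, $F_0$ is the expected
normalized trace of $f$ at a Gaussian sample matrix. By (F4), applied along
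subsequences, $F_0-\int f\,d\nu_{d/n}\to0$ uniformly in $n$.
\end{proof}

\subsection*{A.2\quad Proofs of the results}

\subsubsection*{Proof of Theorem~\ref{T1}}

A slightly stronger statement is proved. Let $\Lambda$ be any $\F_{n_1}$-measurable
matrix with $\Lambda'\Lambda=\Gamma^{-1}$. Then
\begin{equation}\label{lam}
\Lambda\Gamma^{1/2}U(\theta_0)\dto N(0,I_m).
\end{equation}
For $t>n_1$ define the predictable matrices
$g_t=\iota_t1\{t\le\sigma\}\hat A_tN_t\hat X_t\Lambda'$, and let
$D=\Lambda(\Gamma-Q_{\sigma-1})^{1/2}$. Note that
$DD'=I-\Lambda Q_{\sigma-1}\Lambda'\le I$. By \eqref{dec},
\[
\Lambda\Gamma^{1/2}U(\theta_0)=\sum_tg_t'(z_t+r_t)+D\zeta .
\]
Moreover $\|g_t\|_F^2\le\|\hat A_t\|\,\iota_t\tr(\Gamma^{-1}h_t)$. By
Lemma~\ref{L2} there is a constant $C_0$ with
$\max_t\|g_t\|_F^2\le C_0T^{-1/2}$ w.h.p. Put $C_1=Km+1$ and
\[
\bar g_t=g_t\,1\Big\{\|g_t\|_F^2\le C_0T^{-1/2},\
\sum_{s\le t}\|g_s\|_F^2\le C_1\Big\}.
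\]
These matrices are predictable, and $\sum_t\|\bar g_t\|_F^2\le C_1$. By
\eqref{mom},
\begin{equation}\label{lyap}
\sum_t\E\|\bar g_t'z_t\|^{2p}\le CT^{-(p-1)/2}\to0 .
\end{equation}
By \eqref{fs}, $\sum_t\|\bar g_t'\Delta_t\|^2=o_p(1)$. It follows that
$\max_t\|\bar g_t'(z_t-\Delta_t)\|=o_p(1)$. By (F1) and the Cauchy--Schwarz
inequality,
\begin{equation}\label{qv}
\sum_t\bar g_t'\Xi_t\bar g_t
=\sum_{t<\sigma}\bar g_t'(z_t-\Delta_t)(z_t-\Delta_t)'\bar g_t+o_p(1).
\end{equation}
The sum on the right is at most $\Lambda Q_{\sigma-1}\Lambda'\le I$. Taking traces
gives $\sum_t\|\bar g_t\|_F^2\le Km+o_p(1)$.

Suppose that $\max_t\|g_t\|_F^2\le C_0T^{-1/2}$ and that $\bar g_t\ne g_t$ for some
$t$. Then $\sum_t\|\bar g_t\|_F^2\ge C_1-C_0T^{-1/2}$, which fails w.h.p. Hence
$\bar g_t=g_t$ for all $t$, w.h.p., and \eqref{qv} becomes
$\sum_t\bar g_t'\Xi_t\bar g_t+DD'=I+o_p(1)$.

Write $\zeta=T^{-1/2}\sum_{j\le T}\zeta_j$ with iid standard normal $\zeta_j$, and
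append the terms $T^{-1/2}D\zeta_j$ to the martingale differences $\bar g_t'z_t$.
By \eqref{lyap} and (F3), the total tends to $N(0,I_m)$. Lastly,
$\|\sum_t\bar g_t'r_t\|^2\le C_1\sum_t\|r_t\|^2=o_p(1)$. This proves \eqref{lam},
and $\Lambda=\Gamma^{-1/2}$ gives the theorem. \qed

\subsubsection*{Proof of Theorem~\ref{T2}}

Let $\mathcal G=H^{-1/2}GH^{-1/2}=\E[x_1'\Xi_1x_1]$, which lies between $I/K$ and
$KI$. Let $\Psi_n=T^{-1}\sum_{n_1<t\le n}w_t$. Then $\Psi_T\to\Psi$, where
$\Psi=1-s_0$ in case (i) and $\Psi=\psi(c,s_0)$ in case (ii). The $w_t$ are bounded
away from zero.

\emph{Step 1: block averages.} Uniformly over the complete blocks,
\begin{equation}\label{blk}
\E\Big\|\frac1b\sum_{t\in\B_k}(x_t'A_tx_t-w_tI)\Big\|\to0,\qquad
\E\Big\|\frac1b\sum_{t\in\B_k}(x_t'A_t\Xi_tA_tx_t-w_t\mathcal G)\Big\|\to0 .
\end{equation}
In case (i) this is B2. In case (ii), $\Xi_t=I$ and $\mathcal G=I$. By B2 and
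stationarity, the two averages of quadratic forms may be replaced by $\Omega(A_t)$
and $\Omega(A_t^2)$. For a unit vector $v\in\R^m$, $v'\Omega(A)v$ is the integral
of $(xv)'A(xv)$ with respect to the law of $x_1$, and $\E\|x_1v\|^2=1$. Apply
Lemma~\ref{L3} to $f_\eta$ and $f_\eta^2$ with $a=xv/\|xv\|$, and use Fubini's
theorem and (F4). In $L^1$,
\[
v'\Omega(A_t)v=w_t^2w_t^{-1}+o(1),\qquad v'\Omega(A_t^2)v=w_t^4w_t^{-3}+o(1).
\]
Both equal $w_t+o(1)$, which proves \eqref{blk}.

\emph{Step 2: estimated quantities.} Let $\hat x_t=N_t\hat X_tH^{-1/2}$. By
\eqref{fs}, B1 and Lemma~\ref{L2}, uniformly in $t$,
\begin{equation}\label{app}
\begin{split}
\|\hat A_t\hat x_t-A_tx_t\|&=o_p(1)(1+\|x_t\|),\\
\|H^{-1/2}h_tH^{-1/2}-x_t'A_tx_t\|&=o_p(1)(1+\|x_t\|^2).
\end{split}
\end{equation}
Put $\xi_t^0=x_t'A_tz_t$, and let $\mathcal I$ be either $\B_0$ or
$\{n_1<t\le T\}$. By \eqref{dec}, \eqref{fs}, \eqref{app} and (F2),
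\[
\sum_{t\in\mathcal I}\|H^{-1/2}\xi_t-\xi_t^0\|^2=o_p(|\mathcal I|).
\]
By B1 and \eqref{mom}, the variables $\|\xi_t^0\|^2$ are uniformly integrable.
Truncation and Doob's inequality then show that the partial sums over $\mathcal I$
of $\xi_t^0\xi_t^{0\prime}-x_t'A_t\Xi_tA_tx_t$ are uniformly $o_p(|\mathcal I|)$.
Taking $\mathcal I=\B_0$ and using \eqref{blk} gives
\begin{equation}\label{gam}
T^{-1}H^{-1/2}\Gamma H^{-1/2}=\Psi\mathcal G+o_p(1).
\end{equation}

\emph{Step 3: truncation and stopping.} By \eqref{app} and \eqref{gam}, w.h.p.
$\tr(\Gamma^{-1}h_t)\le C(1+\|x_t\|^2)/T$ for all $t$. So $\iota_t=0$ forces
$1+\|x_t\|^2>\sqrt T/C$. By uniform integrability, such dates contribute $o_p(T)$
to $\sum_t(1+\|x_t\|^2+\|\xi_t^0\|^2)$. The same is true of any single block,
uniformly over blocks. Hence, uniformly in $n$,
\begin{align*}
T^{-1}H^{-1/2}Q_nH^{-1/2}&=\Psi_n\mathcal G+o_p(1),\\
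T^{-1}H^{-1/2}\sum_{n_1<t\le n}\iota_th_t\,H^{-1/2}&=\Psi_nI+o_p(1).
\end{align*}
Comparison with \eqref{gam} shows that $\sigma/T\to1$ in probability. Therefore
\begin{equation}\label{hh}
T^{-1}H^{-1/2}\hat HH^{-1/2}=\Psi I+o_p(1),\qquad
H^{-1/2}(\Gamma-Q_{\sigma-1})H^{-1/2}=o_p(T).
\end{equation}

\emph{Step 4: conclusion.} Use \eqref{lam} with
$\Lambda=(H^{-1/2}\Gamma H^{-1/2})^{-1/2}H^{-1/2}$. By \eqref{gam} and \eqref{hh},
\[
\sqrt{T\Psi}\,\mathcal G^{-1/2}H^{1/2}(\hat\theta-\theta_0)\dto N(0,I_m).
\]
The matrix $\mathcal G^{-1/2}H^{1/2}$ equals $\Sigma^{-1/2}$ up to a non-random
orthogonal factor on the left. This proves (i) and (ii). The statement on
$\hat H^{-1}\Gamma\hat H^{-1}$ follows from \eqref{gam} and \eqref{hh}.

Let $\mathcal O$ be the set of dates used by $\tilde\theta$ but not by
$\hat\theta$. Its indicator is predictable, and
$\sum_{t\in\mathcal O}(1+\|x_t\|^2)=o_p(T)$ by Step~3. By (F2) and \eqref{fs},
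$\sum_{t\in\mathcal O}\hat x_t'\hat A_t(z_t+r_t)=o_p(\sqrt T)$, and
$\sum_{t\in\mathcal O}H^{-1/2}h_tH^{-1/2}=o_p(T)$ by \eqref{app}. With \eqref{dec}
and \eqref{hh}, this gives $\sqrt T\,H^{1/2}(\tilde\theta-\hat\theta)=o_p(1)$. \qed

\subsubsection*{Proof of Theorem~\ref{T3}}

\emph{Step 1: reduction.} Suppose that laws $\mathbb Q_h$, $h\in\R$, for the data
and some auxiliary variables have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Under $\mathbb Q_h$ the law of the data is in $\mathcal P_T(K)$, for some $K$
not depending on $T$, with $\theta_0=h/\sqrt{dT}$.
\item At each date, some variables are first drawn from a conditional law free of
$h$. Then a conditionally Gaussian vector is drawn, with mean affine in $h$ and
covariance free of $h$. Let $J$ be the sum of the conditional Fisher informations
for $h$ of these Gaussian draws.
\item $\mathbb Q_0$ can be coupled with a model that has $\theta_0=0$ and errors
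that are iid $N(0,P)$ given a random $P$, so that the observations agree w.h.p. For
some $K$, $I/K\le P\le KI$ w.h.p. Moreover $J=(G/d)\{\mathcal E^*+o_p(1)\}$ for a
constant $\mathcal E^*>0$.
\end{enumerate}
Then $\mathcal E\le\mathcal E^*$, as is now shown. Fix
$\ell>2q_\alpha\sqrt{\mathcal E^*/\mathcal E}$. By (iii) and the definition of
efficiency, there is a constant $C$ such that the event
\[
\mathcal A=\{1/C\le J\le C,\ \sqrt{dTJ}\,|\mathcal C_T|\le\ell\}
\]
satisfies $\mathbb Q_0(\mathcal A)\to1$. By (ii), the likelihood ratio of
$\mathbb Q_h$ to $\mathbb Q_0$ is $\exp(hS-h^2J/2)$ for some statistic $S$. Stop
the experiment just before the Gaussian draw that would take the accumulated
information above $C$. The stopped data determine $\mathcal A$, and their
likelihood ratio has second moment at most $e^{h^2C}$. Hence
\[
\mathbb Q_h(\mathcal A^c)\le e^{h^2C/2}\,\mathbb Q_0(\mathcal A^c)^{1/2}\to0 .
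\]
By (i) and honesty,
$\liminf_T\mathbb Q_h(\mathcal A,\ h\in\sqrt{dT}\,\mathcal C_T)\ge1-\alpha$ for
every $h$.

Give $h$ the prior $N(0,u)$. The posterior is normal with variance
$(J+1/u)^{-1}$. On $\mathcal A$, the posterior probability of
$\sqrt{dT}\,\mathcal C_T$ is at most $2\Phi(\ell\sqrt{1+C/u}/2)-1$. By Fatou's
lemma this number is at least $1-\alpha$. Letting $u\to\infty$ gives
$\ell\ge2q_\alpha$. Since $\ell$ was arbitrary, $\mathcal E\le\mathcal E^*$.

\emph{Step 2: part (a).} Fix $\gamma>0$ and let $n=\lceil(1+\gamma)d\rceil$. Give
$P^{-1}$ the Wishart law with $n$ degrees of freedom and scale $I/d$. By (F4), its
spectrum lies w.h.p. in a fixed compact subset of $(0,\infty)$. Put
\[
\Pi_t=dI+\sum_{s\le t}(Y_s-\mu_s)(Y_s-\mu_s)'.
\]
In the mixture with $\theta_0=0$, the law of $P^{-1}$ given $\F_{t-1}$ is Wishart
with $n+t-1$ degrees of freedom and scale $\Pi_{t-1}^{-1}$. The predictive law of
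$Y_t-\mu_t$ is that of $\Pi_{t-1}^{1/2}g_t/\sqrt{\chi_t}$, where $g_t\sim N(0,I_d)$
and $\chi_t\sim\chi^2_{n+t-d}$ are independent. Also $\|\Pi_T\|\le C_2T$ w.h.p.,
for some constant $C_2$.

Let $\bar\Pi_t$ be $\Pi_t$ with its eigenvalues capped at $C_2T$. Define
$\mathbb Q_h$ by
\[
Y_t=\mu_t+\frac{h}{\sqrt{dT}}X_t+\bar\Pi_{t-1}^{1/2}g_t/\sqrt{\chi_t},
\]
with $\chi_t$ revealed before $Y_t$. Here $\bar\Pi_{t-1}$ is the same function of
the past data for every $h$. Its eigenvalues are of exact order $T$. The variable
$1/\chi_t$ has mean of exact order $1/T$ and standard deviation $O(T^{-3/2})$. So
the errors satisfy A1 with $P=I$ and $p=2$, and their quadratic forms with
$0\le A\le I$ have conditional variance $O(d)$. This gives (i). Property (ii) holds
with $J=(dT)^{-1}\sum_t\chi_tX_t'\bar\Pi_{t-1}^{-1}X_t$.

The cap is inactive w.h.p., so $\mathbb Q_0$ can be coupled with the mixture. In
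the mixture, given $\F_{t-1}$, $X_t'P^{-1}X_t$ is distributed as
$X_t'\Pi_{t-1}^{-1}X_t$ times a $\chi^2_{n+t-1}$ variable. Chi-square tail bounds
and a union bound over $t$ give
\[
J=\frac{1+o_p(1)}{dT}\sum_t\Big(1-\frac d{n+t}\Big)X_t'P^{-1}X_t
=\frac Gd\Big\{\int_0^1\Big(1-\frac c{(1+\gamma)c+s}\Big)ds+o_p(1)\Big\}.
\]
Thus (iii) holds, and $\mathcal E\le1-c\log[1+1/\{(1+\gamma)c\}]$. Let
$\gamma\downarrow0$.

\emph{Step 3: the bound in part (b).} Rotate $Y_t-\mu_t$ so that $1_d$ becomes
$\sqrt d$ times the first basis vector. Write the result as $(y_t,v_t')'$ with
$v_t\in\R^{q}$, $q=d-1$. Fix $\kappa>0$ and draw $\beta\sim N(0,\kappa I/q)$. Given
$\beta$, let the pairs be iid with $v_t\sim N(0,I)$ and
$y_t\mid v_t\sim N(\beta'v_t,1)$. Then $G=d$, and the spectrum of $P$ is bounded
away from zero and infinity on the event $\|\beta\|\le2\sqrt\kappa$, which holds
w.h.p.

Let $\beta_t$ be the posterior mean of $\beta$ and
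$D_t=(qI/\kappa+\sum_{s\le t}v_sv_s')^{-1}$ its posterior covariance. In the
mixture, given $\F_{t-1}$ and $v_t$,
\[
y_t\sim N(\beta_{t-1}'v_t,\ \omega_t),\qquad \omega_t=1+v_t'D_{t-1}v_t .
\]
Since $\|\beta_t\|\le2\sqrt\kappa+\E_t(\|\beta\|-2\sqrt\kappa)_+$, Doob's
inequality gives $\max_t\|\beta_t\|\le2\sqrt\kappa+1$ w.h.p. Let $\bar\beta_t$ be
the projection of $\beta_t$ on the ball of that radius. Define $\mathbb Q_h$ by
drawing $v_t\sim N(0,I)$ and then
\[
y_t\sim N\big(h/\sqrt T+\bar\beta_{t-1}'v_t,\ \omega_t\big),
\]
with $\bar\beta_{t-1}$ the same function of the past data for every $h$.

The conditional mean of $Y_t$ is $\mu_t+h1_d/\sqrt{dT}$. The vector
$\bar\beta_{t-1}$ is bounded and $1\le\omega_t\le1+\kappa\|v_t\|^2/q$. So A1 holds
with $P=I$ and $p=2$, and quadratic forms again have conditional variance $O(d)$.
Thus (i) holds, and (ii) holds with $J=T^{-1}\sum_t\omega_t^{-1}$.

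The conditional variance of $\omega_t$ given the past is at most $2\kappa^2/q$. By
(F4), if $t/T\to s\in(0,1]$, then $\omega_t\to1+m_\kappa(s)$ in probability, where
$m_\kappa(s)=\int(1/\kappa+sx/c)^{-1}d\nu_{c/s}(x)$. Bounded convergence gives
(iii) with $\mathcal E^*=\int_0^1\{1+m_\kappa(s)\}^{-1}ds$. As
$\kappa\uparrow\infty$, (F4) shows that the integrand decreases to $(1-c/s)_+$.
Hence $\mathcal E\le\int_0^1(1-c/s)_+\,ds$. This equals $\psi(c)$ for $c<1$ and
zero for $c\ge1$.

\emph{Step 4: attainment.} Along any sequence of laws in $\mathcal P_T(K)$, the
least squares first stage has $\delta^2=O_p(1/(dn_0))$, while $L=1$ and $\rho=0$.
So A1, A2 and A3* hold, and Theorem~\ref{T1} gives honesty. Along a sequence in
$\mathcal N_T(K)$, take $P$ in A1 to be the error covariance. The statistic $U$
depends on the data only through $Y_t-\mu_t$, which is then iid, and $x_t$ is a
constant unit vector. So Theorem~\ref{T2}(ii) applies. By \eqref{gam} and
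\eqref{hh}, the length of the interval is
\[
2q_\alpha\Gamma^{1/2}/\hat H=\{2q_\alpha+o_p(1)\}/\sqrt{\psi(c,s_0)TG}.
\]
This completes the proof. \qed

\subsubsection*{Proof of Proposition~\ref{P1}}

Iterating \eqref{acd} expresses $Y_t$ as a series of non-negative terms, the $j$-th
being a function of $Z_{t-j},\dots,Z_t$. Its entries have mean at most $Kr^j$,
where $r=1-1/K$. The series converges in $L^1$ and defines a stationary solution.

Here $z_t=P^{-1/2}F(\upsilon_t-\E\upsilon_t)$, and $P^{-1/2}F$ has orthonormal
rows. Hence $\Xi_t=I$, linear forms have bounded fourth moments, and
$\operatorname{Var}(z_t'Az_t)\le C\|A\|_F^2$. Also $\|P\|\le\tr P\le d$. Thus A1
and \eqref{qf} hold, after enlarging $K$.

\emph{Condition B1.} The entries of $R_t^{-1}X_t$ lie in $[0,K]$, and
$R_t^{-1}X_t\theta_0=1_d$. Write $u=a\theta_0+v$ with $v\perp\theta_0$. By C2 and
$P\ge I/K$,
\[
u'Gu\ge d\|v\|^2/K,\qquad \E\|R_t^{-1}X_tu\|^2\ge d\|v\|^2/K^2 .
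\]
Also $\|R_t^{-1}X_tu\|\ge\sqrt d\,(|a|-C\|v\|)$. Consequently
$\E[X_t'R_t^{-2}X_t]\ge dI/C$, and $H=G\ge I/C$. Since $N_tX_t\theta_0$ is
non-random,
\[
\|N_tX_tu\|\le\|\E N_tX_tu\|+C\sqrt d\,\|v\|\le C(u'Gu)^{1/2}.
\]
So $\|x_t\|\le C$, and B1 holds. This bound is valid for any non-negative value of
$Y_{t-1}$.

\emph{Condition B2.} Let $x_t^{(\ell)}$ be computed from the first $\ell$ terms of
the series for $Y_{t-1}$. The entries of $R_t^{-1}X_t$ are bounded Lipschitz
functions of the corresponding entries of $Y_{t-1}$ and $MY_{t-1}$. Therefore
$\E\|x_t-x_t^{(\ell)}\|^2\le Cdr^\ell$. For $t>\ell$ the $x_t^{(\ell)}$ are
bounded, identically distributed, $\ell$-dependent and independent of $\F_0$.
Conditioning on $\F_0$ bounds the expectations in B2 by
$C\{(\ell/b)^{1/2}+(dr^\ell)^{1/2}\}$. This tends to zero for
$\ell=\lceil(\log T)^2\rceil$.

\emph{First stage.} The same approximation shows that
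$\sum_{t\le n_0}X_t'R_t^{-2}X_t\ge n_0dI/C$ w.h.p. The first-stage weights are
within constant factors of $R_t^{-2}$, and the first-stage score is a martingale
with variance at most $Cn_0d\|P\|$. Hence $\delta^2=O_p(\|P\|/(dn_0))$. Moreover
$L\le K$ and $\rho=O_p(\delta)$. It remains to check that $\|P\|/n_0\to0$ and
$T\|P\|^2/(dn_0^2)\to0$. For $c=0$ both follow from $\|P\|\le d$ and \eqref{n0}.
For $c>0$ both follow from $\|P\|=o(T)$. So A2 and A3* hold. \qed

\subsubsection*{Verification of C2 on a ring}

Let $(MY)_i=Y_{i+1}$, with indices modulo $d$. Let
$Z_{i,t}=\gamma\upsilon_{0,t}+(1-\gamma)\upsilon_{i,t}$, with independent unit
exponential variables and a fixed $\gamma\in[0,1)$. Take a unit vector
$v\perp\theta_0$, and condition on $\F_{t-2}$ and $\upsilon_{0,t-1}$. The entries
of $R_t^{-1}X_tv$ are then bounded, and each is independent of all but its two
neighbours. The $i$-th entry is a ratio of non-proportional affine functions of
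$(Y_{i,t-1},Y_{i+1,t-1})$, so its conditional variance is positive.

By continuity and compactness, this variance is bounded below on the event that
$\lambda_{i,t-1}$, $\lambda_{i+1,t-1}$ and $\upsilon_{0,t-1}$ are at most a large
constant. By Markov's inequality that event has probability at least $1/2$. Since
$P^{-1}\ge I-1_d1_d'/d$, the left side of C2 is at least $d/C-C$. Hence C2 holds
for large $d$.

\end{document}
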